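# Unsplittable Facility Location with Uniform Capacities: Violation $1+\epsilon$ at a Cost Ratio Polynomial in $1/\epsilon$

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Unsplittable Capacitated Facility Location Problem (UCFLP) with uniform hard capacities in general metrics. Deciding feasibility is NP-hard, so one looks for an $(\alpha,\beta)$-approximation, which pays at most $\alpha$ times the optimum and loads each facility to at most $\beta$ times its capacity. Behsaz, Salavatipour and Svitkina (Algorithmica 75:53–83, 2016) obtained the factors $(9,3/2)$ and $(29.315,4/3)$. They left open whether an $(f(\epsilon),1+\epsilon)$-approximation exists for some function $f$. We show that $f$ can be taken to be a polynomial in $1/\epsilon$: for every fixed $0<\epsilon\le 1/2$, there is a deterministic polynomial time $(O(\epsilon^{-34}),1+\epsilon)$-approximation algorithm. The degree of the running time depends on $\epsilon$. The result follows from a $k^{O(1)}$-approximation, for fixed $k$, for a transportation problem with $k$ commodities in which each point chooses an integer supply vector of $\ell_1$-norm at most $k$.

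**Keywords** Approximation algorithms · Capacitated facility location · Unsplittable demands · Vector balancing

## 1 Introduction

An instance of the Unsplittable Capacitated Facility Location Problem (UCFLP) consists of clients $C$ and facilities $F$ in a metric $c$. Client $j$ has a demand $d_j$, and facility $i$ has an opening cost $f_i$ and a capacity. Unless we say otherwise, capacities are *uniform* and scaled to 1. A solution opens a set $I\subseteq F$ and chooses a map $\phi:C\to I$ under which no facility receives more demand than its capacity. It costs $\sum_{i\in I}f_i+\sum_{j\in C}d_j\,c(\phi(j),j)$.

Feasibility alone is the decision version of bin packing, and so the problem is studied with two criteria. Given a feasible instance, an $(\alpha,\beta)$-*approximation* returns an assignment of cost at most $\alpha\cdot OPT$ whose loads are at most $\beta$ times the capacities. Some authors also multiply the opening costs by $\beta$. This changes our bounds only by a constant factor.

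Shmoys, Tardos and Aardal [19] gave a $(9,4)$-approximation. Applying the rounding of Shmoys and Tardos [18] to a good splittable solution gives $(O(1),2)$. Bateni and Hajiaghayi [5] reached violation $1+\epsilon$ through tree embeddings, at a cost ratio of $O(\log n)$ on $n$ points. Behsaz, Salavatipour and Svitkina [6] obtained constant ratios with violation below 2, namely $(9,3/2)$ and $(29.315,4/3)$. They asked for violation $1+\epsilon$ with a ratio that depends only on $\epsilon$.

### 1.1 Related Work

When demands can be split, no violation is needed. Local search gives factor 3 for uniform capacities [1] and factor 5 for arbitrary capacities [3]. An, Singh and Svensson [2] obtained a constant factor from a linear program, using a procedure that either rounds a point or separates it. Friggstad and Wu [11] give constant factors in several settings where the clients of a facility must be independent in a common matroid. This does not cover the UCFLP, since the sets that fit in a bin need not form a matroid.

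Zhao and Xiao [20] recently approximated capacitated-cable facility location with hard capacities and splittable demands. They reduce their problem to local instances in which a tree spanning the unserved clients may be paid for. Sect. 2.2 adapts their reduction to our setting. Our main contribution is the algorithm for the resulting local instances.

That algorithm uses the rounding method of Bárány and Grinberg [4] and the random partition of Călinescu, Karloff and Rabani [8]. It also uses the Steinitz lemma [14] to bound the size of a correction, as Eisenbrand and Weismantel do [9]. The Markov chain in Sect. 3.2 borrows its reflection rule from the bouncy particle sampler [7, 16]. It was suggested by the use of trees and Steiner points in Fefferman and Shvartsman's work on Lipschitz selections [10].

### 1.2 Our Results

The notation $\tilde O$ hides a factor polylogarithmic in $1/\epsilon$ or in the parameter $k$ below. No hidden factor in an approximation ratio depends on the instance.

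**Theorem 1** *For every fixed $0<\epsilon\le1/2$, there is a deterministic polynomial time $(\tilde O(\epsilon^{-33}),1+\epsilon)$-approximation algorithm for the UCFLP with uniform capacities.*

This removes the dependence on $n$ from the ratio of [5] and answers the question of [6] with a polynomial function. It does not improve the numerical constants of [6] at violations $3/2$ and $4/3$.

We prove it through a more general problem. Let $(V,c)$ be a finite metric space, with zero distances allowed, and write $\|\cdot\|$ for the $\ell_1$-norm. A *field* is a map $\mu:V\to\mathbb R^k$. It is *balanced* if its values sum to zero. The field with value $v$ at $x$ and zero elsewhere is $v\delta_x$.

A *flow* for a balanced field $\mu$ is an antisymmetric map $J:V\times V\to\mathbb R^k$ with $\sum_yJ(x,y)=\mu(x)$ for all $x$. Put
$$T(\mu)=\min_J\sum_{\{x,y\}}c(x,y)\|J(x,y)\|.$$
This is a sum of $k$ transportation problems, so $T$ is a seminorm. Some optimal flow uses only the support of $\mu$ and is integral when $\mu$ is.

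**Definition 1** Let $k\ge2$ be an integer. In the *Vector Selection Problem* VSP($k$), each $x\in V$ has a set $A_x\subseteq\mathbb Z^k$ of *options* of norm at most $k$, with costs $f_x:A_x\to\mathbb Q_{\ge0}$. A solution is a balanced field $a$ with $a_x\in A_x$ for all $x$. Its cost is $\sum_xf_x(a_x)+T(a)$.

**Theorem 2** *For fixed $k$, the VSP($k$) has a deterministic polynomial time $\tilde O(k^{32})$-approximation algorithm.*

**Corollary 1** *Fix $k\ge2$. Consider UCFLP instances, possibly with non-uniform capacities, that have at most $k$ distinct demands and in which every capacity is at most $k$ times the smallest demand. These have a deterministic polynomial time $(\tilde O(k^{33}),1)$-approximation algorithm.*

Most of the work concerns the following version of the VSP. We write $\operatorname{mst}(Q)$ for the length of a minimum spanning tree on $Q$.

**Definition 2** An *anchored* instance comes with a nonempty set $Q\subseteq V$ of *anchors* such that every point outside $Q$ has the option $0$ at cost $0$.

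**Theorem 3** *For fixed $k$, a deterministic polynomial time algorithm finds a solution of cost $\tilde O(k^{16})(OPT+\operatorname{mst}(Q))$ for every feasible anchored instance of the VSP($k$), and reports failure on infeasible ones.*

The main obstacle to a polynomial ratio is that an imbalance may have to be corrected by changing many options. The standard bound on their number is $N=k^{O(k)}$, and paying for these changes one at a time loses a factor $N$. Our proof is arranged so that $N$ enters the running time, while only $\log N$ enters the ratio.

Sect. 2 derives the other results from Theorem 3. Sect. 3 computes a cheap fractional solution of an anchored instance whose support has a short spanning tree. Sect. 4 makes that solution integral and proves Theorem 3. Sect. 5 lists open questions.

## 2 Reduction to the Anchored VSP

### 2.1 From the UCFLP to the VSP

*Proof of Corollary 1, given Theorem 2* Scale the demands and capacities so that the largest capacity is 1, and rescale the distances to preserve costs. In a feasible instance, all demands then lie in $[1/k,1]$.

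Create a point for each client and each facility. A client with the $t$th demand value has a single option, the $t$th unit vector, at cost 0. Facility $i$ has the option $-b$ for every vector $b\in\mathbb Z_{\ge0}^k$ of client counts that fits in its capacity. This option costs $f_i$ if $b\ne0$ and costs nothing otherwise. All options have norm at most $k$.

Since demands are at least $1/k$, an assignment of cost $Z$ gives a VSP solution of cost at most $kZ$. Conversely, given a VSP solution, an integral optimal transportation plan for each coordinate assigns the clients within the capacities. The cost does not increase, because demands are at most 1. □

*Proof of Theorem 1, given Corollary 1* We use Theorem 1 of [6]. It states that a polynomial time $(\alpha,\beta)$-approximation for uniform instances with all demands greater than $\epsilon$ yields a polynomial time $(O(\alpha),\max\{\beta,1+\epsilon\})$-approximation for all uniform instances.

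So assume that every demand exceeds $\epsilon$. Round each one down to the form $\epsilon(1+\epsilon)^t$ with $t\in\mathbb Z_{\ge0}$. The optimum does not increase, and Corollary 1 applies with $k=\lceil1/\epsilon\rceil+\lceil\log_{1+\epsilon}(1/\epsilon)\rceil=\tilde O(1/\epsilon)$. Restoring the demands multiplies the loads and the cost by at most $1+\epsilon$. □

### 2.2 From the VSP to Anchored Instances

This subsection follows the scheme of [20, Sect. 3]. Let $E$ be the set of pairs of points, and let $\partial S$ be the set of pairs with exactly one end in $S$. For $w\in\mathbb Q_{\ge0}^E$, put $c(w)=\sum_ec(e)w_e$. The next lemma is proved in [20] by the method of Goemans and Williamson [13].

**Lemma 1** ([20, Lemma 3]) *Given $w\in\mathbb Q_{\ge0}^E$ and a rational $\eta>0$, one can compute in polynomial time a laminar family $\mathcal S$ containing $V$ with the following properties. For each $S\in\mathcal S$, the set $Q_S$ of points of $S$ that lie in no smaller member is nonempty, and $w(\partial S)<\eta$. Moreover, $\sum_S\operatorname{mst}(Q_S)\le2c(w)/\eta$.*

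Let $\alpha=\tilde O(k^{16})$ be an integer bounding the factor of Theorem 3 for the VSP($2k$), and put $\eta=1/(2\alpha+2)$.

**Algorithm 1** Testing a vector $w$

**Input:** An instance of the VSP($k$) and $w\in\mathbb Q_{\ge0}^E$
**Output:** A solution, or a set at which the test fails

1. Compute $\mathcal S$ by Lemma 1 and set $a=0$. Apply Steps 2 and 3 to each $S\in\mathcal S$, smaller sets first.
2. Form an instance on $S$ with anchors $Q_S$. Anchors keep their options and costs. Any other $x\in S$ has the options $b-a_x$ for $b\in A_x$. Such an option is free if $x$ has held $b$ after some earlier execution of Step 3, and costs $f_x(b)$ otherwise.
3. Apply Theorem 3, padding the vectors to dimension $2k$. If it fails, report $S$. Otherwise, let $\Delta_S$ be its solution and $\gamma_S$ its cost, and add $\Delta_S$ to $a$.
4. Return $a$.

Fix an optimal solution $a^*$ and an integral optimal flow for it. Let $w^*\in\{0,1\}^E$ indicate the pairs that this flow uses, so that $c(w^*)\le OPT$.

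**Lemma 2** *If Algorithm 1 fails at $S$, then $w^*(\partial S)\ge1$. Otherwise it returns a solution of cost at most $\gamma=\sum_S\gamma_S$, and*
$$\gamma\le\alpha\Big(OPT+\sum_S\operatorname{mst}(Q_S)\Big)+(\alpha+1)\sum_S\gamma_S\,w^*(\partial S).\tag{1}$$

*Proof* The output costs at most $\gamma$, because $T$ is subadditive and each option is paid for when it is first held.

Call $S\in\mathcal S$ *closed* if $w^*(\partial S)=0$. Suppose the algorithm reaches a closed set $S$. Let $S_1,S_2,\dots$ be the maximal closed members strictly inside $S$, and let $R_S=S\setminus\bigcup_iS_i$. Let $\mathcal C_S$ consist of the members strictly inside $S$ that lie in no $S_i$. None of these is closed.

No optimal flow leaves $R_S$. Hence $a^*|_{R_S}$ is balanced, and we denote its cost by $OPT_S$. Consider the balanced field
$$\Delta=a^*|_{R_S}-\sum_{S'\in\mathcal C_S}\Delta_{S'}.$$
On $R_S$, the field $a+\Delta$ equals $a^*$. On each $S_i$, it equals the value of $a$ just after $S_i$ was processed, and returning to those options is free. So $\Delta$ solves the instance of Step 2, the algorithm does not fail at $S$, and
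$$\gamma_S\le\alpha\Big(OPT_S+\operatorname{mst}(Q_S)+\sum_{S'\in\mathcal C_S}\gamma_{S'}\Big).$$

As $S$ ranges over the closed sets, the sets $R_S$ are disjoint, and so are the families $\mathcal C_S$. Sum the last inequality over closed $S$, and add $\gamma_S$ for every other $S$. This gives (1). □

*Proof of Theorem 2, given Theorem 3* Scale all distances and costs to integers. Let $B\ge OPT$ be a positive budget, and let $\tau=\min\{1,B/(1+\sum_ec(e))\}$. Every point $w'$ of the box $w^*+[0,\tau]^E$ satisfies $0\le w'\le2$ and $c(w')\le2B$.

We run the ellipsoid method [15]. A query $w$ that violates one of these constraints is separated from the box by that constraint. For any other query we run Algorithm 1, with three possible outcomes.

- It fails at $S$. Then $w'(\partial S)\ge1$ holds on the box and fails at $w$.
- It returns a solution with $\gamma>2\alpha(B+4B/\eta)$. Lemma 1 and (1) give $\sum_S\gamma_Sw^*(\partial S)>\eta\gamma$. So $\sum_S\gamma_Sw'(\partial S)\ge\eta\gamma$ holds on the box and fails at $w$.
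- It returns a solution with $\gamma\le2\alpha(B+4B/\eta)=O(\alpha^2B)$. Then we stop.

The separating inequalities have polynomial encoding length, and the box has volume $\tau^{|E|}$. The third outcome therefore occurs within polynomially many queries.

Run this many queries for each power of two $B$ up to a trivial upper bound on $OPT$, and keep the cheapest solution found. Start with $B$ small enough that $2\alpha(B+4B/\eta)<1$, which covers the case $OPT=0$. The ratio is $O(\alpha^2)=\tilde O(k^{32})$. □

## 3 Fractional Solutions of the Anchored VSP

Fix a feasible anchored instance and put $\Lambda=OPT+\operatorname{mst}(Q)$. In this section the options of anchors may be arbitrary integer vectors; the norm bound is needed only outside $Q$. We use the parameters
$$P=4k^2,\qquad N=(16k^3+1)^k,\qquad D=\lceil\log_2N\rceil=O(k\log k),$$
$$\kappa=(D+2)k^{3/2},\qquad r=\lceil2\kappa\log_2(kN)\rceil,\qquad m=r\lceil2\sqrt k\rceil=\tilde O(k^4).$$

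Let $a^*$ be an optimal solution with minimal support, and let $J^*$ be an integral optimal flow on that support. Let $G$ be the multigraph on $Q\cup\operatorname{supp}(a^*)$ formed by $\|J^*(x,y)\|$ copies of each pair $\{x,y\}$ and a minimum spanning tree of $Q$. Then $G$ is connected, because a component without anchors is balanced and could be reset to the zero option. The length of $G$ and the option cost of $a^*$ add up to $\Lambda$.

### 3.1 Sequences of Vectors

A *block* of a sequence is a set of consecutive terms.

**Lemma 3** *Suppose $v_1,\dots,v_n$ have total $u$ and all their block sums have norm at most $P$. Then for any points $x_1,\dots,x_n,y$,*
$$T\Big(\sum_iv_i\delta_{x_i}-u\delta_y\Big)\le P\Big(\sum_{i<n}c(x_i,x_{i+1})+\min_ic(x_i,y)\Big).$$

*Proof* Move the vectors along the sequence to the $x_i$ nearest to $y$, and from there to $y$. Every edge carries a block sum. □

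*Erasing loops* from a sequence of vectors means deleting nonempty blocks of sum zero until none is left. The total is unchanged. The remaining prefix sums are distinct, and all of them were prefix sums originally. Each maximal run of deleted terms has sum zero. If the vectors are integral and the prefix sums have norm at most $8k^3$, then fewer than $N$ terms survive.

The next lemma is a form of the argument of Bárány and Grinberg [4].

**Lemma 4** *Let $z_1,\dots,z_n$ be distributions on finite subsets of $\mathbb R^k$ of diameter at most $h$, with means $\bar z_i$. There are jointly distributed $y_i\sim z_i$ that always satisfy $\|\sum_{i\le j}(y_i-\bar z_i)\|\le kh$ for all $j$. For rational distributions on options and fixed $k$, one can find in polynomial time a choice with this property whose option cost is at most the expected option cost.*

*Proof* While at least $k+1$ distributions are not point masses, take the first $k+1$ of them. Choose two distinct support vectors $b_i,b_i'$ in each, and find $\theta\ne0$ with $\sum_i\theta_i(b_i-b_i')=0$. Shift mass $t\theta_i$ from $b_i'$ to $b_i$, where $t$ is one of the two ends of its feasible interval, chosen at random with mean zero. Some support shrinks. When at most $k$ such distributions remain, sample them.

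Fix $j$. The sum of the first $j$ means is constant while the shifts involve only indices up to $j$. When this stage ends, at most $k$ of the first $j$ distributions are not point masses. Each of their means later changes by at most $h$ in total, which gives the bound.

For the algorithm, make every choice so that the expected option cost does not increase. The vector $\theta$ can be taken integral and bounded in terms of $k$, so encoding lengths stay polynomial. □

### 3.2 Decomposing the Optimum into Strings

A *step* is a pair $(x,b)$ with $x\notin Q$ and $b\in A_x$. A *string* is a nonempty sequence of steps such that

- **(S1)** it has fewer than $N$ steps;
- **(S2)** the vectors in each block have a sum of norm at most $P$;
- **(S3)** no point occurs more than $m$ times.

For a string $p=((x_1,b_1),\dots,(x_n,b_n))$, write
$$\mu_p=\sum_ib_i\delta_{x_i},\quad u_p=\sum_ib_i,\quad f(p)=\sum_if_{x_i}(b_i),\quad \operatorname{len}(p)=\sum_{i<n}c(x_i,x_{i+1}).$$
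Distances to $p$ are distances to its nearest point.

A *mixed solution* consists of a set $W\supseteq Q$, a distribution $z_x$ on $A_x$ for each $x\in W$, and a list of strings that avoid $W$, with weights $\omega_p\ge0$. The *usage* of $x\notin W$ is $\sum_p\omega_pn_p(x)$, where $n_p(x)$ counts the occurrences of $x$ in $p$. We require that all usages be at most 1 and that the field
$$\mu=\sum_{x\in W}\bar z_x\delta_x+\sum_p\omega_p\mu_p$$
be balanced. The *option cost* is $\sum_{x\in W}\mathbb E_{z_x}f_x+\sum_p\omega_pf(p)$. A mixed solution without strings is a *fractional solution*; there, points outside $W$ take the option 0.

**Lemma 5** *There is a mixed solution with $W=Q$, option cost at most $\Lambda$, $T(\mu)=O(k^4\Lambda)$, and*
$$\sum_p\omega_p\big(c(Q,p)+\operatorname{len}(p)\big)=O(k^2\Lambda).$$

The lemma asserts only existence. We obtain the strings from the paths of a Markov chain, which the algorithm never simulates. The chain can be pictured as a vehicle that carries a load $g$ of fixed Euclidean length and picks up multiples of $a_x^*$ at the points $x$ it visits.

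**The chain.** Let $U=\operatorname{supp}(a^*)\setminus Q$ and $v_x=a_x^*$. For $s\in[0,1]^U$, put $U_s=\{x:s_x>0\}$ and
$$\mu^s=\sum_{q\in Q}a_q^*\delta_q+\sum_{x\in U}s_xv_x\delta_x.$$
Suppose that $\mu^s$ is balanced, and let $J$ be an optimal flow for it on $Q\cup U_s$. Let $\beta$ give nonnegative weights to the pairs of $Q\cup U_s$, in such a way that every point reaches $Q$ through pairs of positive weight.

Let $\sigma$ be the uniform probability measure on the Euclidean sphere of radius $\sqrt k$ in $\mathbb R^k$. On this sphere $\|g\|\le k$, and $\int\langle g,v\rangle^2d\sigma=\|v\|_2^2$ for every $v$. A *state* is a pair $(x,g)$ with $x\in Q\cup U_s$ and $g$ on the sphere. Write $t_\pm=\max\{\pm t,0\}$. There are two kinds of transition.

- A *move* $(x,g)\to(y,g)$ has rate $\langle g,J(x,y)\rangle_++\beta(x,y)$ and length $c(x,y)$.
- For $x\in U_s$, a *reflection* $(x,g)\to(x,g+tv_x)$ has rate $s_x\langle g,v_x\rangle_-$ and length 0. Its *amount* is $t=2\langle g,v_x\rangle_-/\|v_x\|_2^2$.

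A reflection of positive rate mirrors $g$ in the hyperplane orthogonal to $v_x$. Since $v_x$ is a nonzero integer vector, $0\le t\le2\sqrt k$.

Let $\nu$ be the finite measure on transitions obtained by integrating the rates against $\sigma$. Let $\nu_0$ be its restriction to transitions that start in $Q$. A *trip* begins with a transition drawn from $\nu_0$. It then chooses transitions with probabilities proportional to their rates, until it arrives in $Q$. Integrals over trips are taken with respect to this measure, which is not normalized.

**Claim 1** *The transitions used by trips integrate to $\nu$. Consequently, the amounts of the reflections at $x$ integrate to $s_x$, and the lengths of the trips integrate to at most $\Gamma=T(\mu^s)+2c(\beta)$.*

*Proof* At a state $(x,g)$ with $x\notin Q$, the rate of outgoing moves minus the rate of incoming moves is
$$\sum_y\langle g,J(x,y)\rangle=s_x\langle g,v_x\rangle.$$
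Mirroring preserves $\sigma$. So reflections enter this state with density $s_x\langle g,v_x\rangle_+$ and leave it with density $s_x\langle g,v_x\rangle_-$. The incoming and outgoing measures of $\nu$ therefore agree outside $Q$.

It follows that $\nu=\nu_0+\nu K$, where the kernel $K$ maps a transition to the next one and is zero after arrival in $Q$. Rates are bounded, and a path of positive $\beta$-weights leads from every point to $Q$. Hence the chance of arriving within $|V|$ transitions is bounded away from zero. Thus $\nu K^n\to0$ and $\nu=\sum_{n\ge0}\nu_0K^n$, which is the first assertion.

The amounts at $x$ integrate to $2s_x\int(\langle g,v_x\rangle_-)^2d\sigma/\|v_x\|_2^2=s_x$. The moves between $x$ and $y$, in both directions together, have measure
$$\int|\langle g,J(x,y)\rangle|\,d\sigma+2\beta(x,y)\le\|J(x,y)\|+2\beta(x,y).$$
This gives the bound on lengths. □

We may cut trips into *segments*, making each cut immediately after a reflection. Charge $c(x,Q)$ for a cut at $x$, and let $X$ be the integral of these charges.

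**Claim 2** *There are weights $\omega_p$ on sequences of steps of the form $(x,v_x)$ that satisfy (S1) and (S2), with usages $s'\le s$, such that $\mu^{s'}$ is balanced and*
$$T(\mu^{s'})\le T(\mu^s)+2P\Gamma,\qquad\sum_p\omega_p\big(c(Q,p)+\operatorname{len}(p)\big)\le\Gamma+X.$$
*If no segment has more than $r$ reflections at one point, then (S3) also holds.*

*Proof* Take a segment with initial load $g_0$ and reflections of amounts $t_i$ at points $x_i$. Each prefix sum of the vectors $t_iv_{x_i}$ equals $g-g_0$ for some $g$ on the sphere.

Use Lemma 4, with $h=k$, to round each $t_i$ to an adjacent integer while preserving its expectation. Replace the reflection by that many copies of the step $(x_i,v_{x_i})$. At the end of each run of copies, the prefix sum lies in the ball of radius $k+k^2$ about $-g_0$. By convexity, the same holds inside the runs. So all block sums have norm at most $2k+2k^2\le P$. A point with at most $r$ reflections occurs at most $m$ times.

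Now erase loops. The result is either empty or satisfies (S1) and (S2). Let $\omega_p$ be the integral of the expected number of segments that produce $p$.

By Claim 1 the usages before erasure equal $s$, so $s'\le s$. Erasure preserves the total of each sequence, so $\mu^{s'}$ is balanced. Apply Lemma 3 before and after erasure, with $y$ the first point of the segment. It shows that the two fields differ, in the seminorm $T$, by at most $2P$ times the length of the segment. Integrating gives the first inequality.

Finally, $c(Q,p)+\operatorname{len}(p)$ is at most the length of the segment plus the distance from its first point to $Q$. This gives the second inequality. □

To obtain (S3), we bound the number of returns to a point by an energy estimate. This is the usual comparison of a non-reversible chain with an electrical network; see [12].

**Claim 3** *Suppose $x\in U_s$ is joined to $Q$ by a path of at most $D+2$ pairs, each of $\beta$-weight at least $s_x$. Call a reflection at $x$* early *if its trip makes at least $r$ further reflections at $x$. Then the early reflections at $x$ have measure at most $s_x/N$.*

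*Proof* Let $h_i(\xi)$ be the probability that the chain, started in state $\xi$, reflects at $x$ at least $i$ times before it reaches $Q$. Thus $h_0=1$, and $h_i=0$ on $Q$ for $i\ge1$. Write transitions as $\xi\to\xi'$, and let $\nu_x$ be the restriction of $\nu$ to reflections at $x$. Put
$$H_i=\int h_i(\xi')^2d\nu_x=s_x\int\langle g,v_x\rangle_+\,h_i(x,g)^2d\sigma.$$
Then $H_0\le ks_x$ and $H_i\le k^{3/2}s_x\int h_i(x,g)^2d\sigma$.

Fix $i\ge1$. Define $Z=h_{i-1}(\xi')$ on reflections at $x$, and $Z=h_i(\xi')$ on all other transitions. For $\xi$ outside $Q$, the conditional mean of $Z$ given $\xi$ is $h_i(\xi)$. The incoming and outgoing measures agree outside $Q$, so $\int h_i(\xi)^2d\nu=\int h_i(\xi')^2d\nu$. Therefore
$$\int_{\xi\text{ outside }Q}(Z-h_i(\xi))^2d\nu\le\int Z^2d\nu-\int h_i(\xi')^2d\nu=H_{i-1}-H_i.$$

We may assume that the given path is simple and meets $Q$ only at its end. Keep only the moves along this path in the left side. By Cauchy–Schwarz, they contribute at least
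$$\frac{s_x}{D+2}\int h_i(x,g)^2d\sigma\ge H_i/\kappa.$$
Hence $H_r\le(1+1/\kappa)^{-r}H_0\le2^{-r/\kappa}H_0$. By Claim 1 and the Markov property, the early reflections have measure
$$\int h_r(\xi')\,d\nu_x\le\sqrt{H_0H_r}\le ks_x2^{-r/(2\kappa)}\le s_x/N.\qquad\square$$

*Proof of Lemma 5* We use the chain twice. The first pass lowers the usages, and the second controls repetitions.

*First pass.* Take all usages equal to 1, let $\beta$ be the indicator of a spanning tree of $G$, and make no cuts. Then $\Gamma\le3\Lambda$. Let $s$ now denote the usages produced by Claim 2. Each sequence $p$ has fewer than $N$ steps, all within distance $c(Q,p)+\operatorname{len}(p)$ of $Q$. Therefore
$$T(\mu^s)\le(1+6P)\Lambda,\qquad\sum_xs_x\,c(x,Q)\le3N\Lambda.\tag{2}$$

*Weights for the second pass.* We construct $\beta$ in the manner of a skip list [17]. Shortcutting a doubled spanning tree of $G$ gives a path of length at most $2\Lambda$ that starts at an anchor $q$ and then visits $U_s$. In this order, give the points $x\in U_s$ consecutive intervals $I_x$ of lengths $s_x$, open on the left, that partition $(0,\sum_xs_x]$. We say that $x$ *owns* the numbers in $I_x$, and that $q$ owns all nonpositive numbers.

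For an offset $\tau$ and $0\le j\le D$, the *$j$-marks* are the numbers in $\tau+2^j\mathbb Z$ that are at most $\sum_xs_x$. Let $\beta$ be the sum of the following weights, ignoring any that join a point to itself.

1. For each $j<D$, put weight 1 between the owner of each positive $j$-mark and the owner of the preceding $j$-mark. This costs at most $2\Lambda$ for each $j$.
2. Put weight 1 between the owner of each positive $D$-mark and its nearest anchor. For $\tau$ uniform in $[0,2^D)$, the expected cost is $2^{-D}\sum_xs_xc(x,Q)$. By (2), we can fix $\tau$ so that the cost is at most $3\Lambda$.
3. Put weight $s_x$ between $x$ and the owner of the last $0$-mark that does not exceed the right end of $I_x$. Such a pair spans the path edge at an interval boundary $\theta$ only if $I_x\subseteq(\theta,\theta+1]$. So each path edge is spanned by total weight at most 1, and the cost is at most $2\Lambda$.

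Thus $c(\beta)\le(2D+5)\Lambda$. Of any two consecutive $j$-marks with $j<D$, one is a $(j+1)$-mark. Every $x\in U_s$ therefore reaches $Q$ through at most $D+2$ pairs of weight at least $s_x$.

*Second pass.* Run the chain with $s$ and this $\beta$. By (2), $\Gamma=O(k^2\Lambda)$. Cut each trip immediately after every early reflection. Claim 3 and (2) give $X\le3\Lambda$.

At any point $x$, a segment now has either one early reflection or at most $r$ reflections that are not early. Claim 2 therefore produces strings, with the required bounds on length and on $T$. Let the anchors keep their options from $a^*$. All steps use options of $a^*$ and all usages are at most 1, so the option cost is at most $\Lambda$. □

### 3.3 Eliminating the Strings

**Lemma 6** *For fixed $k$, one can compute in polynomial time a fractional solution such that, with $\Lambda'=\Lambda+\operatorname{diam}(V)$, its option cost plus $T(\mu)$ is $\tilde O(k^{15})\Lambda'$ and $\operatorname{mst}(W)=\tilde O(k^{11})\Lambda'$.*

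There are at most $(|V|N)^N$ strings. So a linear program of polynomial size finds the mixed solution with $W=Q$ that minimizes
$$\text{option cost}+T(\mu)+k^2\sum_p\omega_p\big(c(Q,p)+\operatorname{len}(p)\big).\tag{3}$$
By Lemma 5, the minimum is $O(k^4\Lambda)$.

Each string on the list will carry a *home* $q_p\in W$ and a *level* $j_p$, and it will have fewer than $2^{j_p}$ steps. Initially its home is a nearest anchor and its level is $D$. Define
$$\Phi(p)=c(q_p,p)+(m+3)\,j_p\operatorname{len}(p),\qquad\Psi=\text{option cost}+\sum_p\omega_p\Phi(p).$$
The initial value of $\Psi$ is $\Psi_0=\tilde O(k^7)\Lambda$.

To *buy* a point $x\notin W$, do the following.

- Add $x$ to $W$. Give each option $b$ of $x$ the total weight of the occurrences of the step $(x,b)$, and add the remaining probability to the option 0.
- From each string $p$ that contains $x$, delete the occurrences of $x$. Break the string at those places, and also in the middle of its remaining steps. This leaves at most $m+2$ nonempty blocks, each with fewer than $2^{j_p-1}$ steps.
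- Replace $p$ by these blocks, each with weight $\omega_p$, home $x$ and level $j_p-1$.

The result is a mixed solution with the same field and option cost. The values of $\Phi$ on the blocks of $p$ sum to at most $(m+2)\operatorname{len}(p)+(m+3)(j_p-1)\operatorname{len}(p)$. So the purchase lowers $\Psi$ by at least
$$\sum_{p\ni x}\omega_p\big(c(q_p,p)+\operatorname{len}(p)\big).\tag{4}$$

**Algorithm 2** Computing a fractional solution

**Input:** An anchored instance
**Output:** A fractional solution, or failure if (3) is infeasible

Solve (3). Then perform the following round for $j=D,D-1,\dots,1$, always discarding strings of weight zero.

1. Take a path through the current $W$ of length at most $2\operatorname{mst}(W)$. Order the strings of level $j$ by the positions of their homes on it.
2. While at least $k+1$ strings of level $j$ remain, take the first $k+1$. Find $\theta\ne0$ with $\sum_p\theta_pu_p=0$, signed so that $\sum_p\theta_p(f(p)+\Phi(p))\le0$. Change their weights in direction $\theta$ until a weight reaches 0 or an increasing usage reaches 1. In the latter case, buy that point.
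3. While a string of level $j$ remains, buy one of its points.

*Proof of Lemma 6* Step 2 keeps the field balanced. Each of its iterations removes one of the $k+1$ chosen strings from level $j$, and no step increases $\Psi$. No string has level 0, so none remains at the end. The total number of steps on the list never grows, and $\theta$ can be taken integral and bounded in terms of $k$. The running time is therefore polynomial. The final option cost is at most $\Psi_0$.

Suppose Step 2 buys $x$. Its usage is 1, so (S3) gives $\sum_{p\ni x}\omega_p\ge1/m$. Just before the purchase, each of these strings satisfies $c(q_p,p)+\operatorname{len}(p)\ge c(x,W)$. By (4), the value of $\Psi$ drops by at least $c(x,W)/m$. Step 3 buys at most $k$ points in each round. Hence, at all times,
$$\operatorname{mst}(W)\le\ell:=\operatorname{mst}(Q)+m\Psi_0+kD\operatorname{diam}(V)=\tilde O(k^{11})\Lambda'.$$

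It remains to bound the change of the field in round $j$. For a string $p$ of level $j$, let $\lambda_p$ be its weight when it leaves the list minus its weight at the start of the round. The field changes by $\sum_p\lambda_p\mu_p$. We have
$$\sum_p|\lambda_p|\big(c(q_p,p)+\operatorname{len}(p)\big)\le2\Psi_0,$$
because the starting weights contribute at most $\Psi_0$, and by (4) so do the final weights. By Lemma 3, moving every $\lambda_p\mu_p$ to its home costs at most $2P\Psi_0$.

We route the resulting vectors $\lambda_pu_p$ along the path of Step 1. Fix a prefix of the order of the strings. While Step 2 changes only strings in this prefix, their changes sum to the zero vector. When that stage ends, at most $k$ strings of the prefix remain. Weights lie in $[0,1]$ and $\|u_p\|\le P$. So the prefix sum of the $\lambda_pu_p$ has norm at most $kP$, and the routing costs at most $2kP\ell$.

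After all the rounds,
$$T(\mu)\le O(k^4\Lambda)+D(2P\Psi_0+2kP\ell)=\tilde O(k^{15})\Lambda'.\qquad\square$$

## 4 Integral Solutions of the Anchored VSP

Rounding a fractional solution by Lemma 4 may leave a small imbalance, which can be expensive to correct. We therefore divide the instance into cells of small radius and guess the total of $a^*$ in each. Only a few cells will need a correction, and each correction stays inside its cell. In this section, all options of the input instance have norm at most $k$.

**Algorithm 3** Algorithm for the anchored VSP($k$)

**Input:** An anchored instance
**Output:** The cheapest solution met in Step 4, or failure if there is none

Perform Steps 1–4 for every ordered list of $M\le2N^2$ centres in $V$, every radius $R$ among the distances (including 0), and all $b_1,\dots,b_M\in\mathbb Z^k$ of norm at most $k|V|$.

1. Put each point in the cell $V_i$ of the first centre within distance $R$ of it. Abandon the guess if some anchor is in no cell. Other points in no cell take the option 0.
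2. Add to $V_i$ a new point $o_i$, located at its centre, whose only option is $-b_i$ at cost 0. Run Algorithm 2 on $V_i\cup\{o_i\}$ with anchors $(Q\cap V_i)\cup\{o_i\}$. Abandon the guess if it fails. Otherwise, let $W_i$ be the set it returns and $z_x$ the distributions.
3. Renumber the cells along a path through their centres, and list each $W_i$ along a path through it. Obtain all these paths by doubling minimum spanning trees. Apply Lemma 4 to the concatenated list, without increasing the option cost. Give the option 0 to unlisted points, and call the resulting choice $y$.
4. Try every way of changing the options of at most $N^2$ points of $V$ in $y$. Record the choices that are balanced on $V$.

### 4.1 Choosing the Cells

Let $\rho=\Lambda/N^2$. For a given guess, let $\Lambda_i'$ be the quantity $\Lambda'$ of Lemma 6 for the $i$th instance of Step 2.

**Lemma 7** *There is a guess with $R\le2\rho$ and centres in $G$ such that the cells cover $G$, $b_i=\sum_{x\in V_i}a_x^*$ for all $i$, and*
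$$\sum_i\Lambda_i'=O(D\Lambda),\qquad T\Big(\sum_ib_i\delta_{o_i}\Big)=O(D\Lambda).$$

*Proof* If $\Lambda=0$, one centre in $G$ and $R=0$ suffice. Otherwise, take as centres a maximal set of vertices of $G$ with pairwise distances greater than $\rho$. Since $G$ has a tour of length at most $2\Lambda$, we have $M\rho\le2\Lambda$, that is, $M\le2N^2$.

As in [8], order the centres at random and choose $R$ uniformly in $[\rho,2\rho]$. The cells cover $G$. For an edge $e$ of $G$, rank the centres by their distance to the nearer end of $e$. The ends of $e$ lie in different cells only if, for some $j$, the $j$th centre is within distance $R$ of exactly one end and precedes the $j-1$ centres ranked before it. This has probability at most
$$\sum_{j\le M}\frac{c(e)}{j\rho}=O(Dc(e)/\rho).$$
So we can fix an outcome in which the number $\chi$ of edges of $G$ between different cells satisfies $\rho\chi=O(D\Lambda)$. Rounding $R$ down to a distance of the instance does not change the cells.

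Define $b_i$ as in the statement. Then $a^*|_{V_i}-b_i\delta_{o_i}$ solves the $i$th instance. Redirect to $o_i$ every edge of $G$ that leaves $V_i$, at length at most $2\rho$ each. The flow edges then give a flow for this solution. The tree edges connect the anchors of the instance, after we add at most one more edge of length at most $2\rho$. The diameter of the instance is at most $4\rho$. Summing over the cells,
$$\sum_i\Lambda_i'\le\Lambda+4\rho\chi+6\rho M=O(D\Lambda).$$
The same flows show that $\sum_iT(a^*|_{V_i}-b_i\delta_{o_i})=O(D\Lambda)$. Subtracting these fields from $a^*$ leaves $\sum_ib_i\delta_{o_i}$, which proves the second bound. □

### 4.2 Wrap-up

We use the Steinitz lemma in the form proved by Grinberg and Sevast'yanov [14]: vectors in $\mathbb R^k$ of norm at most $h$ that sum to zero can be ordered so that every prefix sum has norm at most $kh$.

*Proof of Theorem 3* For fixed $k$, Algorithm 3 runs in polynomial time, and anything it returns is a solution. Suppose the instance is feasible, and consider the guess of Lemma 7. Put $\bar z_x=0$ at unlisted points. The error of cell $i$ is the integer vector
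$$e_i=\sum_{x\in V_i}(y_x-\bar z_x)=\sum_{x\in V_i}(y_x-a_x^*).$$
Every option set has diameter at most $2k$. By Lemma 4, every block of the list of vectors $y_x-\bar z_x$ has a sum of norm at most $4k^2=P$. The same is then true of the sequence $e_1,\dots,e_M$.

Erase loops from $e_1,\dots,e_M$, and let $I$ be the set of surviving indices. Then $|I|<N$. Each maximal run of indices outside $I$ has total error zero. So the subsequence $(e_i)_{i\notin I}$ has sum zero, and all its prefix sums have norm at most $P$.

We correct only the cells in $I$. For $i\in I$, apply the Steinitz lemma to $-e_i$ and the vectors $y_x-a_x^*$ for $x\in V_i$. Rotate the order so that $-e_i$ comes last. The prefix sums then have norm at most $2kP=8k^3$. Erase loops from the terms before $-e_i$. This leaves fewer than $N$ points whose vectors $y_x-a_x^*$ sum to $e_i$. Change the options of these points to those of $a^*$, and let $\zeta_i$ be the field of these changes. Its total is $-e_i$.

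The choice $y'=y|_V+\sum_{i\in I}\zeta_i$ differs from $y$ at fewer than $N^2$ points of $V$, so Step 4 examines it. By Lemmas 6 and 7, its option cost is at most $\tilde O(k^{15})D\Lambda+\Lambda$.

Identify each $o_i$ with its centre. Then $y'$ is the sum of the following five balanced fields.

1. The field $\sum_i(\bar z|_{V_i}-b_i\delta_{o_i})$. It has $T=\tilde O(k^{15})D\Lambda$, by Lemmas 6 and 7.
2. The field $\sum_ib_i\delta_{o_i}$. It has $T=O(D\Lambda)$, by Lemma 7.
3. The field $\sum_i((y-\bar z)|_{V_i}-e_i\delta_{o_i})$. Since $o_i\in W_i$, Lemma 3 gives $T\le2P\sum_i\operatorname{mst}(W_i)=\tilde O(k^{13})D\Lambda$.
4. The field $\sum_{i\in I}(\zeta_i+e_i\delta_{o_i})$. Moving each change to its centre gives $T\le N^2\cdot2k\cdot2\rho=4k\Lambda$.
5. The field $\sum_{i\notin I}e_i\delta_{o_i}$. The centres lie in $G$, so the path through them in Step 3 has length at most $4\Lambda$. Routing along it gives $T\le4P\Lambda$.

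Hence $y'$ is a solution of cost $\tilde O(k^{15})D\Lambda=\tilde O(k^{16})\Lambda$. □

By Sect. 2, this also completes the proofs of Theorem 2, Corollary 1 and Theorem 1.

## 5 Discussion

For uniform capacities, violation $1+\epsilon$ can be achieved at a cost ratio polynomial in $1/\epsilon$. We have not optimized the exponent, and we do not determine the best possible dependence on $\epsilon$. About half of the exponent comes from Sect. 2.2, which squares the factor for anchored instances.

The running time is $L^{\exp(\tilde O(1/\epsilon))}$ for input length $L$, because of the string program and the enumerations in Algorithm 3. It would be interesting to obtain a polynomial ratio in time $g(\epsilon)L^{O(1)}$ for some function $g$.

Finally, Corollary 1 allows different capacities only when each facility can hold at most $k$ clients. A much larger facility with a single opening cost has options of unbounded norm, and our argument does not apply to it.

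## References

1. Aggarwal, A., Anand, L., Bansal, M., Garg, N., Gupta, N., Gupta, S., Jain, S.: A 3-approximation for facility location with uniform capacities. In: IPCO, pp. 149–162 (2010)
2. An, H.-C., Singh, M., Svensson, O.: LP-based algorithms for capacitated facility location. SIAM J. Comput. **46** (2017)
3. Bansal, M., Garg, N., Gupta, N.: A 5-approximation for capacitated facility location. In: ESA, pp. 133–144 (2012)
4. Bárány, I., Grinberg, V.S.: On some combinatorial questions in finite-dimensional spaces. Linear Algebra Appl. **41** (1981)
5. Bateni, M.H., Hajiaghayi, M.T.: Assignment problem in content distribution networks: unsplittable hard-capacitated facility location. In: SODA, pp. 805–814 (2009)
6. Behsaz, B., Salavatipour, M.R., Svitkina, Z.: New approximation algorithms for the unsplittable capacitated facility location problem. Algorithmica **75**, 53–83 (2016)
7. Bouchard-Côté, A., Vollmer, S.J., Doucet, A.: The bouncy particle sampler: a non-reversible rejection-free Markov chain Monte Carlo method. J. Am. Stat. Assoc. **113** (2018)
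8. Călinescu, G., Karloff, H., Rabani, Y.: Approximation algorithms for the 0-extension problem. SIAM J. Comput. **34** (2005)
9. Eisenbrand, F., Weismantel, R.: Proximity results and faster algorithms for integer programming using the Steinitz lemma. ACM Trans. Algorithms **16** (2020)
10. Fefferman, C., Shvartsman, P.: Sharp finiteness principles for Lipschitz selections. Geom. Funct. Anal. **28** (2018)
11. Friggstad, Z., Wu, P.: Facility location with customer incompatibilities. arXiv:2611.00604 (2026)
12. Gaudillière, A., Landim, C.: A Dirichlet principle for non reversible Markov chains and some recurrence theorems. Probab. Theory Relat. Fields **158** (2014)
13. Goemans, M.X., Williamson, D.P.: A general approximation technique for constrained forest problems. SIAM J. Comput. **24** (1995)
14. Grinberg, V.S., Sevast'yanov, S.V.: Value of the Steinitz constant. Funct. Anal. Appl. **14** (1980)
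15. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization, 2nd edn. Springer, Berlin (1993)
16. Peters, E.A.J.F., de With, G.: Rejection-free Monte Carlo sampling for general potentials. Phys. Rev. E **85** (2012)
17. Pugh, W.: Skip lists: a probabilistic alternative to balanced trees. Commun. ACM **33** (1990)
18. Shmoys, D.B., Tardos, É.: An approximation algorithm for the generalized assignment problem. Math. Program. **62**, 461–474 (1993)
19. Shmoys, D.B., Tardos, É., Aardal, K.: Approximation algorithms for facility location problems. In: STOC, pp. 265–274 (1997)
20. Zhao, J., Xiao, M.: A constant-factor approximation for capacitated-cable facility location with hard facility capacities. arXiv:2611.40341 (2026)
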